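# Gradient Boosted Binary Histogram Ensemble without Early Stopping: Exact Risk and Sharp Rates in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much the gradient boosted binary histogram ensemble (GBBHE) overfits when it is run until it interpolates the data. The dimension $d\ge3$ is fixed, the regression function is Lipschitz, and the partitions are randomly rotated and translated. Let $\rho$ be the learning rate and $K$ the number of histograms per iteration. If the cells hold between $(\log n)^d$ and $n^{o(1)}$ points, the risk converges to exactly $2K/(2K-\rho)$ times the Bayes risk. This is an analogue for boosting of the Cover–Hart theorem for nearest neighbors. It follows from a relation between test and training error that holds along the whole boosting path. We also find the sharp order of the remaining error. For cells of at least $(\log n)^d$ points, the interpolating regressor is consistent if and only if $\rho/K\to0$ and the depth is $(1-o(1))\log_2n$.

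## 1 Introduction

Gradient boosting (Friedman, 2001) can often be run far beyond its best iteration with little loss of accuracy, especially when the learning rate is small. This resistance to overfitting has long been discussed (Bühlmann and Yu, 2003), and Wyner et al. (2017) attribute it to a self-averaging of the trees. Consistency theorems, however, usually rely on stopping early (Zhang and Yu, 2005). They do not say what it costs to continue.

Most of the theory of interpolating estimators lets the dimension grow with the sample size (Bartlett et al., 2020; Su et al., 2026). Fixed dimension is different. There, interpolation with the Laplace kernel and with Sobolev kernels is inconsistent (Rakhlin and Zhai, 2019; Buchholz, 2022), and consistency requires special constructions (Haas et al., 2023; Arnould et al., 2023). We know of no formula for the risk of multivariate tree boosting at interpolation in this setting.

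Hang et al. (2021) introduced GBBHE, which fits the residuals at each iteration by an average of $K$ randomly rotated binary histograms. They observed that with $K=1$ the test error is sensitive to the learning rate $\rho$ and the number of iterations $T$, while with $K=10$ most of this sensitivity disappears. Their theorems concern a regularized empirical risk minimizer and do not involve $\rho$, so they cannot explain this.

In this paper we analyze the iterates themselves. The contributions are the following.

*(i)* We prove that, once the signal is fitted, every unit of training error removed adds $\rho/(2K-\rho)$ units of test error. This holds uniformly in $\rho$, $K$ and $T\le\infty$. For a uniform design we obtain the learning curve in closed form.

*(ii)* At interpolation the risk is therefore $2K/(2K-\rho)$ times the Bayes risk. The factor does not depend on the dimension, the design density, the regression function or the noise distribution.

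*(iii)* We give matching upper and lower bounds for the error that remains when $\rho/K\to0$.

*(iv)* We show that the depth $\log_2n$ is a sharp threshold. At any smaller multiple of $\log_2n$, no choice of $\rho$ and $K$ makes the interpolant consistent.

Section 2 describes the algorithm, Section 3 states the results, and Section 4 discusses them. Section 5 contains the error analysis and Section 6 the proofs.

## 2 Methodology

### 2.1 Notations

Positive constants $c,C$ may change from line to line. They depend on $d$ and on the distribution of the data, but not on $n$ or the parameters of the algorithm. We write $|\cdot|$ for the norm of a vector, $\|\cdot\|_{\rm op}$ for the operator norm and $\|\cdot\|_q$ for the Schatten $q$-norm. The symbol $\preceq$ denotes the positive semidefinite order of operators or kernels. The number of eigenvalues of $Z$ exceeding $\lambda$ is $\mathsf n(Z,\lambda)$, and $\operatorname{sinc}t=\sin t/t$.

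### 2.2 Least Square Regression

Let $(X_i,Y_i)$, $i\le n$, be independent copies of $(X,Y)\in\mathcal X\times\mathbb R$, and let $\mu$ be the law of $X$. Let $f(x)$ and $\sigma^2(x)$ be the conditional mean and variance of $Y$. The Bayes risk is $\mathcal R^*=\int\sigma^2d\mu$.

The symbols $\mathbb E$ and $\mathbb P$ refer to the labels and partitions, given the design $X_1,\dots,X_n$. The symbols $\mathbb E_X$, $O_P$ and $o_P$ refer to the design.

### 2.3 Rotated Binary Histogram

Starting from $[0,1)^d$, split every cell at the midpoint of an independently and uniformly chosen coordinate, and do this for $p$ levels. Repeat the resulting partition in every integer translate of the cube. Then pull it back by $x\mapsto Rx+\zeta$, where $R$ is a uniform rotation and $\zeta$ is uniform on $[0,1)^d$. This is the partition of Hang et al. (2021) with a random translation added, as in the histogram transforms of Cai et al. (2020).

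The cell $A(x)$ containing $x$ is a box with sides $2^{-s_1},\dots,2^{-s_d}$. Its *shape* $s$ is multinomial with $p$ trials and equal probabilities, independently of $(R,\zeta)$. Put $s^*=\max_js_j$, and call $\ell=2^{-s^*}$ the *width* of the cell. The number of sample points in $A$ is $N(A)$. It is typically of order
$$\nu:=n2^{-p}.$$

For $u\in\mathbb R^n$, the histogram $Hu$ equals, on each cell, the average of the $u_i$ with $X_i$ in that cell. It is zero on empty cells.

### 2.4 Gradient Boosted Binary Histogram Ensemble

Let $\rho\in(0,1]$ and $K\ge1$. With independent partitions for all $t$ and $k$, GBBHE starts from $F_0=0$ and sets
$$u_t=\big(Y_i-F_t(X_i)\big)_{i\le n},\qquad F_{t+1}=F_t+\frac\rho K\sum_{k=1}^KH_{t+1,k}\,u_t .$$
As $T\to\infty$, $F_T$ converges almost surely to a function $F_\infty$ with $F_\infty(X_i)=Y_i$ for all $i$; see Section 6.4. For $T\le\infty$, the excess risk and the training error are
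$$\mathcal E_T=\mathbb E\int(F_T-f)^2d\mu,\qquad \widehat{\mathcal R}_T=\frac1n\mathbb E|u_T|^2 .$$

## 3 Theoretical Results

### 3.1 Fundamental Assumption

Throughout, $d\ge3$ is fixed and $\mathcal X\subset\mathbb R^d$ is compact and convex with nonempty interior. The function $f$ is Lipschitz. The density of $\mu$ and the variance $\sigma^2$ are bounded above and away from zero on $\mathcal X$. They need not be continuous.

Except in Theorem 4 and Corollary 5, the depth $p=p_n$ satisfies
$$\nu\ge(\log n)^d,\qquad \log\nu=o(\log n).\tag{1}$$
We put
$$\beta:=\frac{\log\nu}{\log n}\min\Big\{1,\frac{\log\nu}{\sqrt{\log n}}\Big\}^{d-3},\qquad \mathcal B_T:=(1-\rho)^{2T}\int f^2d\mu .$$
Then $\beta\to0$ and $\beta\ge c(\log n)^{-(d-1)/2}$. All $O_P$ and $o_P$ terms are uniform in $\rho$, $K$ and $T\le\infty$.

### 3.2 Exact Risk along the Boosting Path

**Theorem 1.** *Under (1),*
$$\mathcal E_T=\mathcal B_T+\frac{\rho}{2K-\rho}\Big(\mathcal R^*+\mathcal B_T-\widehat{\mathcal R}_T+o_P(1)\Big)+O_P(\beta).$$

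The speed at which the noise is fitted is described by
$$k_0=\lceil d^{-1}\log_2n\rceil,\qquad h=2^{-k_0}\asymp n^{-1/d},\qquad w=\mathbb P(\ell\le h),\qquad v=w/\nu .$$
Thus $w$ is the probability that a cell is narrower than the typical distance between neighboring sample points.

**Theorem 2.** *Assume (1), let $\mu$ be uniform, and put $\bar v=v\operatorname{vol}(\mathcal X)$. Then*
$$\mathcal E_T=\mathcal B_T+\frac{\rho\,\mathcal R^*}{2K-\rho}\Big(1-e^{-\rho(2-\rho/K)\bar vT}+o_P(1)\Big)+O_P(\beta).$$

**Remark (Iterations versus ensemble size).** The middle term is a function of $\rho/K$ and $TK$. Hang et al. (2021) suggest reducing $T$ by increasing $K$. This leaves the middle term unchanged if $\rho$ is increased in proportion to $K$.

### 3.3 Exact Risk and Convergence Rates at Interpolation

**Theorem 3.** *Under (1),*
$$\mathcal E_\infty=(1+o_P(1))\Big(\frac{\rho}{2K-\rho}\,\mathcal R^*+\mathcal V_n\Big),$$
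*where $\mathcal V_n$ does not depend on $\rho$ or $K$, and both $\mathcal V_n/\beta$ and $\beta/\mathcal V_n$ are $O_P(1)$. In particular, the risk of $F_\infty$ is $\frac{2K}{2K-\rho}\mathcal R^*+o_P(1)$.*

**Remark (Effect of shrinkage and ensemble).** For $\rho=K=1$ the limit is $2\mathcal R^*$, as for the nearest neighbor rule (Cover and Hart, 1967; Cover, 1968). Either $\rho=0.1$ or $K=10$ lowers it to $\frac{20}{19}\mathcal R^*$.

**Remark (Where to ensemble).** Take $\rho=1$ and average $K$ independent interpolating runs, each with one histogram per iteration. The proof shows that the mean of a run over its partitions is consistent. So this average has limiting excess risk $\mathcal R^*/K$. Averaging within the iterations gives the smaller value $\mathcal R^*/(2K-1)$.

**Remark (Convergence rate).** The excess risk has exact order $\rho/K+\beta$. For $\nu\asymp(\log n)^d$ we have $\beta\asymp(\log\log n)^{d-2}(\log n)^{-(d-1)/2}$. For $\log\nu\ge\sqrt{\log n}$ we have $\beta=1-p/\log_2n$.

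### 3.4 Lower Bound for Shallower Histograms

**Theorem 4.** *Let $\delta>0$ and $p\le(1-\delta)\log_2n$. There is $c_\delta>0$ such that, for all large $n$, $\inf_{\rho,K}\mathcal E_\infty\ge c_\delta$ with probability at least $c_\delta$.*

Applying Theorems 3 and 4 along subsequences gives the following characterization.

**Corollary 5.** *Let $\nu\ge(\log n)^d$. Then $\mathcal E_\infty\to0$ in probability if and only if $\rho/K\to0$ and $p/\log_2n\to1$.*

## 4 Comments and Discussions

### 4.1 Comparisons with the Prior Work

The closest work is Tiomoko (2026). For randomized linear base learners, with dimension proportional to $n$, it shows that averaging $K$ learners acts, to first order in the learning rate, like dividing that rate by $K$. It confirms this for trees by experiments, but not by a theorem. Theorem 1 concerns trees, holds for all $\rho\le1$, and shows that the effect persists in fixed dimension. Dombry and Duchamps (2021) construct the limit $\rho\to0$ of tree boosting for a fixed sample. The expression $\rho/(2-\rho)$ is familiar as the misadjustment of the normalized LMS filter, where it also comes from an energy identity (Sayed, 2003).

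Binary histograms are the centered trees of Biau (2012). Klusowski (2021) showed that their varied shapes reduce the variance of a forest by a logarithmic factor. Arnould et al. (2023) used this effect to prove that interpolating median forests are consistent, and showed that interpolating centered forests are not. There every tree interpolates. Here every tree averages many labels, and only boosting produces interpolation.

The separation of a kernel into a smooth part and a spike that acts as a ridge penalty appears in Bartlett et al. (2020) and Haas et al. (2023). Our comparison of empirical and population operators adapts the method of Caponnetto and De Vito (2007).

### 4.2 Comments on Theoretical Results

The proof shows that almost all the noise is fitted by cells much narrower than $n^{-1/d}$, even when such cells are rare. Their errors at test points are never corrected by later iterations, so these errors accumulate at the rate given by the energy identity. The main difficulty is uniformity in $T$. In fixed dimension the sample contains both very close pairs and large holes. We control their effect by counting eigenvalues, since operator norm bounds would lose too much.

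The results have limits. The proof uses the random translation and label-independent midpoint splits. It does not cover greedy trees, $d\le2$, or cells with fewer than $(\log n)^d$ points. The risk is averaged over labels and partitions, and the remainder terms decay slowly.

## 5 Error Analysis

Put $\|F\|_*^2=n\int F^2d\mu$, and let $[k]$ be the Gram matrix of a kernel $k$ on the sample. The restriction of $Hu$ to the sample is $Pu$, where $P$ is an orthogonal projection. Define
$$S=\mathbb EP,\qquad B=\mathbb EH,\qquad \Psi=BS^{-1},\qquad \Psi_t=\Psi\big(I-(I-\rho S)^t\big).$$
Then $S=[G]$ and $Bu=\sum_jG(\cdot,X_j)u_j$, where
$$G(x,y)=\mathbb E\sum_{A:\,N(A)>0}\frac{1_A(x)1_A(y)}{N(A)} .$$

### 5.1 Fundamental Lemmas

Put $\pi_j=\mathbb P(s^*=k_0+j)$, $w_j=\mathbb P(s^*\ge k_0+j)$ and $J=k_0+\lceil\sqrt p\rceil$.

**Lemma 6.** *Under (1), $w=n^{-o(1)}$, and*

(a) $\pi_j\le C\beta w\,(2^{-C\beta j}+2^{j/100})$ *for all* $j\in\mathbb Z$;

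(b) $\pi_{-j}\ge c\beta w$ *if* $1\le2^{jd}\le\nu^{2/3}$;

(c) $w_j\ge cw\,2^{-(1+o(1))j}$ *for* $0\le j\le J$.

Given the shape $s$ of $A(x)$, the probability that $x+z\in A(x)$ is
$$\kappa_s(z)=\mathbb E_R\prod_j\big(1-2^{s_j}|(Rz)_j|\big)_+=\int e^{i\omega\cdot z}\hat\kappa_s(\omega)\,d\omega .$$
Clearly $1-\kappa_s(z)\le\min(1,d|z|/\ell)$. Let $\kappa$ and $\hat\kappa$ be the averages over $s$. We regard $\kappa$ as the kernel $\kappa(x-y)$.

**Lemma 7.** *For every shape $s$ of width $\ell$ and every $t>0$,*
$$\hat\kappa_s(\omega)\le\frac C{|\omega|^{d}}\min\Big(\ell|\omega|,\frac1{\ell|\omega|}\Big),\qquad\int_{|\omega|>1/t}\hat\kappa_s\asymp\min(1,t/\ell).$$
*Moreover, $\kappa_s\succeq c\,\chi(\cdot/\ell)$ for a fixed continuous positive definite function $\chi$ with $\chi(0)>0$ and $\chi(z)=0$ for $|z|\ge d$.*

Since $\hat\kappa$ is positive near zero, $S\succeq[\kappa]/n$ is almost surely invertible.

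Put $m=\lceil5\log_2(1/\beta)\rceil$. Summing over widths with Lemma 6(a) gives
$$\hat\kappa(\omega)\le C\beta w|\omega|^{-d}\big((h|\omega|)^{-C\beta}+(h|\omega|)^{1/100}\big),\tag{2}$$
$$1-\kappa(z)\le Cw\,(t/h)^{C\beta}\qquad(|z|\le t,\ t\ge h),\tag{3}$$
$$w_{2m}=(1-o(1))w,\qquad\sum_{j<2m}\pi_j\min(1,2^{m+j})=o(w).\tag{4}$$

Call a cell *inner* if it lies in $\mathcal X$, and a *boundary* cell otherwise. Let $\kappa^\partial(x,y)$ be the probability that $x$ and $y$ share a boundary cell, and put $b(x)=\kappa^\partial(x,x)$. Under (1),
$$\mathbb E\operatorname{diam}(A(x))^2=d\Big(1-\frac3{4d}\Big)^p\le Cn^{-1.08/d},\qquad\int b\,d\mu\le C\,\mathbb E\operatorname{diam}A(x)\le Cn^{-c}.\tag{5}$$
The exponent uses $3/(4\log2)>1.08$. The quantities $\nu$, $1/v$ and $1/\beta$ are all $n^{o(1)}$, so a factor $n^{-c}$ absorbs any fixed power of them.

Boxes of all orientations form a VC class. The relative deviation inequalities (Boucheron et al., 2005, Theorem 5.1) give, with probability tending to one and for all boxes,
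$$|N(A)-n\mu(A)|\le C\big(\sqrt{n\mu(A)\log n}+\log n\big).\tag{6}$$
We work on this event. Then every cell has $N(A)\le C\nu$. Inner cells have $n\mu(A)/N(A)=1+O(\epsilon)$, where $\epsilon^2=\log n/\nu\le C\beta$. Nonempty cells have $n\mu(A)\le CN(A)\log n$, so
$$\|Hu\|_*^2\le C\log n\,|Pu|^2.\tag{7}$$

### 5.2 Properties of the Mean Projection

Put $\gamma=11/4$.

**Proposition 8.** *There is $c_0\in(0,1]$ such that the eigenvalues $\lambda_i$ of $S$ satisfy*
$$\sum_{\lambda_i<c_0v}(v/\lambda_i)^\gamma=O_P(\beta n).$$
*With probability tending to one, $\min_i\lambda_i\ge n^{-1/d-o(1)}$.*

Call a cell *thin* if $\ell\le4^{-m}h$. Write $P=P'+P''$, where $P'$ comes from the thin inner cells, and let $S',S''$ be the expectations of the two parts.

**Proposition 9.** *We have $S'\preceq CvI+Z$, where $Z\succeq0$ and $\operatorname{tr}Z=o_P(nv)$. If $\mu$ is uniform, $\|S'-\bar vI\|_1=o_P(nv)$. There is an orthogonal projection $\Pi$ of rank $o(n)$, depending only on the design, with $\operatorname{tr}((I-\Pi)S'')=o_P(nv)$.*

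### 5.3 Error Analysis for the Mean Interpolant

Let $\mathcal G$ be the $L_2$ space of the intensity measure of the cells. Its inner product is $\langle g,g'\rangle=\mathbb E\sum_Ag(A)g'(A)$, summed over the cells that meet $\mathcal X$. Put $a(A)=1/(n\mu(A))$ for inner cells and $a(A)=1$ for boundary cells, and let $\phi_x(A)=\sqrt{a(A)}1_A(x)$. Define
$$Ug=(\langle g,\phi_{X_i}\rangle)_{i\le n},\qquad Vg=\langle g,\phi_\cdot\rangle\in L_2(n\mu),\qquad\widehat\Sigma=U^*U,\qquad\Sigma=V^*V=\mathbb E_X\widehat\Sigma .$$
Jensen's inequality gives $\|\Sigma\|_{\rm op}\le C\nu$.

Let $M$ be multiplication by $1/(a(A)N(A))$, taken to be zero on empty cells. Then $0\le M\le2$, $M=1+O(\epsilon)$ on inner cells, and
$$S=UMU^*,\qquad B=VMU^*.$$
For $\lambda>0$ put
$$\Gamma=\Sigma(\Sigma+\lambda)^{-1},\qquad\Xi=(\Sigma+\lambda)^{-1/2}(\Sigma-\widehat\Sigma)(\Sigma+\lambda)^{-1/2}.$$

**Lemma 10.** *For $\lambda=\Theta v$ with $1\le\Theta\le C\nu/v$,*
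$$\operatorname{tr}\Gamma^2\le C\beta n\,\Theta^{-0.95},\qquad\mathbb E_X\|\Gamma^{1/2}\Xi\|_2^2+\mathbb E_X\,\mathsf n(\Sigma-2\widehat\Sigma,\lambda)\le C\beta n\,\Theta^{-1.9}.$$

**Proposition 11.** *There are operators $W_1,W_2$ and a matrix $D\succeq0$, depending only on the design, such that*
$$\Psi=W_1+W_2D^{1/2}S^{-1/2},\qquad\|W_1\|_{\rm op}+\|W_2\|_{\rm op}\le C,$$
$$\|W_1\|_2^2+\operatorname{tr}(D/v)^{5/3}=O_P(\beta n).$$
*Moreover, $\|\Psi\|_2^2/(\beta n)$ and its reciprocal are $O_P(1)$.*

### 5.4 Error Analysis for the Boosting Path

The algorithm is linear in the labels. Let $F_T[y]$ be its output for the label vector $y$. Put $\mathbf f=(f(X_i))_i$, $\varepsilon=(Y_i-f(X_i))_i$ and $\eta=\rho/K$.

**Proposition 12.** *For the labels $\varepsilon$, put $\Lambda_t=\mathbb E\,u_tu_t^\top$. Then*
$$\mathbb E\|F_T[\varepsilon]\|_*^2=\operatorname{tr}(\Psi_T\Lambda_0\Psi_T^*)+\frac\eta{2-\eta}\big(\operatorname{tr}\Lambda_0-\operatorname{tr}\Lambda_T+o_P(n)\big).$$
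*If $\mu$ is uniform, $\operatorname{tr}\Lambda_T=e^{-\rho(2-\eta)\bar vT}\operatorname{tr}\Lambda_0+o_P(n)$.*

**Proposition 13.** *For the labels $\mathbf f$,*
$$\mathbb E\big\|F_T[\mathbf f]-(1-(1-\rho)^T)f\big\|_*^2+\mathbb E\big|u_T-(1-\rho)^T\mathbf f\big|^2=O_P(n^{1-c}).$$

## 6 Proofs

### 6.1 Proofs Related to Section 5.1

**Proof of Lemma 6.** Put $\Delta=k_0-p/d$. Then $\Delta\asymp\log\nu$ and $\Delta=o(p)$. In (b), $k=k_0-j$ satisfies $\Delta/3\le k-p/d\le\Delta$.

The coordinate $s_1$ is binomial, and
$$\mathbb P(s_1\ge k)\le\mathbb P(s^*\ge k)\le d\,\mathbb P(s_1\ge k),\qquad r_k:=\frac{\mathbb P(s_1=k+1)}{\mathbb P(s_1=k)}=\frac{p-k}{(d-1)(k+1)}.\tag{8}$$
Since $r_k$ decreases, the tail of $s_1$ is log-concave and its hazard $\mathbb P(s_1=k)/\mathbb P(s_1\ge k)$ increases.

Suppose first that $\Delta\le\sqrt p$. Then $w\asymp1$ and $\beta\asymp\Delta^{d-2}p^{-(d-1)/2}$. A shape with $s^*=k$ corresponds to nonnegative integers $k-s_i$ with minimum zero and sum $x=dk-p$. There are at most $C(1+x)^{d-2}$ such shapes. By Stirling's formula, each has probability at most $Cp^{-(d-1)/2}$. Both bounds are attained up to constants when $x\le d\sqrt p$. This gives (a) and (b).

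Suppose next that $\Delta>\sqrt p$, so that $\beta\asymp\Delta/p$. We have $1-r_k\asymp\beta$ on $[k_0,k_0+\Delta]$, an interval of length at least $c/\beta$. Hence the hazard at $k_0$ is of order $\beta$, and $\mathbb P(s_1=k_0)\asymp\beta w$. Now use $\pi_j\le d\,\mathbb P(s_1=k_0+j)$. Part (a) follows for $j\le0$ because the hazard there is at most $C\beta$, and for $j>0$ because $r_k<1$. For (b), given $s_1=k\ge p/d+\sqrt p/3$, the central limit theorem shows that all other coordinates are at most $k$ with probability at least $c$. Thus $\pi_{-j}\ge c\,\mathbb P(s_1=k)\ge c\,\mathbb P(s_1=k_0)$.

Finally, $\mathbb P(s_1=k)=2^{-pI(k/p)+O(\log p)}$, where
$$I(x)=x\log_2(dx)+(1-x)\log_2\frac{1-x}{1-1/d}.$$
Since $I(1/d)=0$, we get $w=n^{-o(1)}$. For $d\ge3$,
$$I(2/d)=\frac2d-\frac{d-2}d\log_2\Big(1+\frac1{d-2}\Big)\le\frac1d .$$
Hence $\mathbb P(s_1\ge k_0+J)\ge2^{-(1+o(1))J}$. Log-concavity of the tail between $k_0$ and $k_0+J$ gives (c). ∎

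**Proof of Lemma 7.** By scaling, let the sides be $1=\ell_1\le\ell_2,\dots,\ell_d$. Then
$$\hat\kappa_s(\omega)=\mathbb E\prod_j\frac{\ell_j}{2\pi}\operatorname{sinc}^2(\ell_j\xi_j/2),\qquad\xi=R\omega .$$
Since $\operatorname{sinc}^2(x/2)\le5/(1+x^2)$, this is at most $C$ times the density of $\omega'=R^{-1}(\vartheta_j/\ell_j)_j$, where the $\vartheta_j$ are independent Cauchy variables. That density is radial and decreasing. At $\omega$ it is therefore at most
$$C|\omega|^{-d}\,\mathbb P\big(|\omega|/2\le|\omega'|\le|\omega|\big).$$
As $|\vartheta_1|\le|\omega'|\le|\vartheta|$, the pointwise bound follows. Integrating it gives the upper tail bound. The lower tail bound follows from the first coordinate alone, since $\int_{|x|>y}\operatorname{sinc}^2(x/2)\,dx\ge c\min(1,1/y)$.

For the last claim put $a=|\operatorname{sinc}(|\omega|/2)|\le\min(1,2/|\omega|)$. Consider the event
$$|\xi_j|/|\omega|\le a^2/(2d\ell_j)\quad\text{for all }j\ge2 .$$
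The vector $(\xi_2,\dots,\xi_d)/|\omega|$ has density at least $c$ on the unit ball. So the event has probability at least $ca^{2d-2}/\prod_j\ell_j$. On it, $\ell_j|\xi_j|\le a/d$ for $j\ge2$, and $0\le|\omega|-|\xi_1|\le a$. Since sinc is 1-Lipschitz, $|\operatorname{sinc}(\xi_1/2)|\ge a/2$. Therefore
$$\hat\kappa_s(\omega)\ge c\operatorname{sinc}^{2d}(|\omega|/2).$$
The right side is nonnegative and integrable. It extends to an entire function bounded by $Ce^{d|\operatorname{Im}\omega|}$. By the Paley–Wiener theorem, its Fourier transform $\chi$ is supported in the ball of radius $d$. ∎

### 6.2 Proofs Related to Section 5.2

**Proof of Proposition 8.** Let $\delta_i$ be the distance from $X_i$ to its nearest neighbor. Let $j_i$ be the least $j\ge0$ with $d2^{-j}h\le\delta_i$. An index with $\delta_i\ge d\ell$ forms a $1\times1$ block of the positive semidefinite matrix $[\chi(\cdot/\ell)]$. Hence Lemma 7 gives
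$$S\succeq\frac c\nu[\kappa]\succeq\frac c\nu\operatorname{diag}(w_{j_i}).$$
The probability that $j_i>j$ is at most $C2^{-dj}$. Thus $\max_ij_i\le J$ with probability tending to one, and Lemma 6(c) gives the bound on the smallest eigenvalue.

By (4), the diagonal entries with $j_i\le2m$ are at least $c_0v$. By Lemma 6(c) and monotonicity of eigenvalues, the sum in the statement is at most $C\sum_{i:\,j_i>2m}2^{2.8j_i}$. The mean of this expression is at most $Cn\sum_{j>2m}2^{-0.2j}\le C\beta n$. ∎

**Proof of Proposition 9.** Write $\kappa=\kappa'+\kappa''$, where $\kappa'$ comes from the thin shapes. Split $\kappa'=\kappa^{\rm lo}+\kappa^{\rm hi}$ at the frequency $|\omega|=2^m/h$. By Lemma 7 and Plancherel's identity,
$$\kappa^{\rm lo}(0)\le C2^{-m}w,\qquad n\int(\kappa^{\rm hi})^2\le C2^{-md}w^2 .$$
Thus $[\kappa^{\rm lo}]$ has trace $o(nw)$. The off-diagonal part of $[\kappa^{\rm hi}]$ has Hilbert–Schmidt norm $o_P(\sqrt n\,w)$, and hence trace norm $o_P(nw)$. With (4), we obtain
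$$\|[\kappa']-wI\|_1=o_P(nw).$$
The first claim follows from $S'\preceq C[\kappa']/\nu$. For uniform $\mu$ we have $S'\preceq(1+o(1))\operatorname{vol}(\mathcal X)[\kappa']/\nu$. By (5) and (6), the traces of the two sides differ by $o_P(nv)$. This proves the second claim.

Let $\Pi$ average within the cubes of a grid of side $2^mh$. Its rank is at most $C2^{-md}n$. Let $\bar x$ be the center of the cube containing $x$, and let $\varphi$ be a feature map of $\kappa''$. A mean minimizes the sum of squared distances, so by (4),
$$\operatorname{tr}\big((I-\Pi)[\kappa'']\big)\le\sum_i|\varphi_{X_i}-\varphi_{\bar X_i}|^2=2\sum_i\big(\kappa''(0)-\kappa''(X_i-\bar X_i)\big)=o(nw).$$
It remains to use $S''\preceq C[\kappa'']/\nu+[\kappa^\partial]$ and (5). ∎

### 6.3 Proofs Related to Section 5.3

**Proof of Lemma 10.** For a positive operator with eigenvalues $\tau_i$, consider the functional $\sum_i\min(1,\tau_i/\lambda)^2$. It is monotone and, by Weyl's inequalities, subadditive up to a constant factor. Its value at $VV^*$ bounds $\operatorname{tr}\Gamma^2$. The kernel of $VV^*$ on $L_2(n\mu)$ is dominated by $C\kappa/\nu+\kappa^\partial$.

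Put $\Omega=(\beta n/\Theta)^{1/d}$, and note that $(h\Omega)^{-C\beta}\le C\Theta^{o(1)}$. Split $\kappa=\kappa_1+\kappa_2$ into frequencies below and above $\Omega$. We bound the three resulting contributions.

- By (2), the squared Hilbert–Schmidt norm of $\kappa_2/(\nu\lambda)$ is at most
$$C\Big(\frac n{\Theta w}\Big)^2\int_{|\omega|>\Omega}\hat\kappa^2\le C\Omega^d\Theta^{o(1)}.$$
- Write a feature map of $\kappa_1$ as $\varphi_{\bar x}+(\varphi_x-\varphi_{\bar x})$, now for a grid of side $1/\Omega$. This dominates $\kappa_1/(\nu\lambda)$ by the sum of an operator of rank at most $C\Omega^d$ and one of trace at most
$$\frac{Cn}{\Theta w}\int_{|\omega|\le\Omega}\frac{|\omega|^2}{\Omega^2}\hat\kappa\le C\Omega^d\Theta^{o(1)}.$$
- The trace of $\kappa^\partial/\lambda$ is at most $Cn^{1-c}$.

Since $\Theta=n^{o(1)}$, the bound on $\operatorname{tr}\Gamma^2$ follows.

Next put $\tilde\phi_x=(\Sigma+\lambda)^{-1/2}\phi_x$, so that
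$$|\tilde\phi_x|^2=\sup_g\frac{\langle g,\phi_x\rangle^2}{\|Vg\|_*^2+\lambda|g|^2}.$$
We have
$$\langle g,\phi_x\rangle^2\le2\langle g,\phi_y\rangle^2+2|g|^2|\phi_x-\phi_y|^2,\qquad|\phi_x-\phi_y|^2\le\frac C\nu\big(1-\kappa(x-y)\big)+b(x)+b(y).$$
Average over $y$, with respect to $\mu$, in the ball of radius $\Theta^{1/d}h$ around $x$. This ball has mass of order $\Theta/n$. By (3),
$$|\tilde\phi_x|^2\le C\Theta^{-0.95}+C\tilde b(x)/\lambda ,$$
where $\tilde b\le2$ is $b$ plus its local average, and $\int\tilde b\,d\mu\le Cn^{-c}$.

The operator $\Xi$ is a sum of $n$ independent centered terms, and $n\int|\Gamma^{1/2}\tilde\phi_x|^2d\mu=\operatorname{tr}\Gamma^2$. Therefore
$$\mathbb E_X\|\Gamma^{1/2}\Xi\|_2^2\le n\int|\Gamma^{1/2}\tilde\phi_x|^2|\tilde\phi_x|^2d\mu\le C\Theta^{-0.95}\operatorname{tr}\Gamma^2+Cn^{1-c}.$$

Finally, $\Sigma-2\widehat\Sigma-\lambda$ is congruent to $2\Xi-I$, so $\mathsf n(\Sigma-2\widehat\Sigma,\lambda)=\mathsf n(\Xi,1/2)$. Write
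$$\Xi=(I-\Gamma)\Xi(I-\Gamma)+\big(\Gamma\Xi+(I-\Gamma)\Xi\Gamma\big).$$
The first term is at most $I/4$, because $\Xi\preceq\Gamma$. The second has Hilbert–Schmidt norm at most $2\|\Gamma^{1/2}\Xi\|_2$. Hence $\mathsf n(\Xi,1/2)\le64\|\Gamma^{1/2}\Xi\|_2^2$. ∎

**Proof of Proposition 11.** *Factorization.* Let $D'$ be the positive part of $\Sigma-2\widehat\Sigma-v$. Lemma 10 with $\Theta=1,2,4,\dots$ shows that $\operatorname{rank}D'$ and $\operatorname{tr}(D'/v)^{5/3}$ are $O_P(\beta n)$.

Put $O=MU^*S^{-1/2}$. Then $O^*O\preceq2I$, $UO=S^{1/2}$ and $VO=\Psi S^{1/2}$. Let $\Pi_0$ be the spectral projection of $S$ on $(0,c_0v)$, and set $D=O^*D'O+2v\Pi_0$. We obtain
$$S^{1/2}\Psi^*\Psi S^{1/2}=O^*\Sigma O\preceq2S+2vI+O^*D'O\preceq CS+D .$$
Thus $(z,D^{1/2}S^{-1/2}z)\mapsto\Psi z$ is a linear map of norm at most $C$. Extending it by zero on the orthogonal complement of its domain gives $W_1$ and $W_2$.

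By Proposition 8, $\operatorname{rank}D$ and $\operatorname{tr}(D/v)^{5/3}$ are $O_P(\beta n)$. Hölder's inequality then gives
$$\operatorname{tr}(DS^{-1})\le\frac{\operatorname{tr}D}{c_0v}+\|D\|_{5/3}\|\Pi_0S^{-1}\|_{5/2}=O_P(\beta n).$$

*Upper bound.* The kernel $\mathcal Z$ of $D^{1/2}S^{-1/2}$ has codimension $O_P(\beta n)$, and $\Psi=W_1$ on it. To bound both $\|W_1\|_2$ and $\|\Psi\|_2$, it now suffices to show that $\|\Psi|_{\mathcal Z}\|_2^2=O_P(\beta n)$.

For $z\in\mathcal Z$ put $g=MU^*S^{-1}z$, so that $Ug=z$ and $Vg=\Psi z$. Since $\Pi_0z=0$, we have $|vS^{-1}z|\le C|z|$ and $|(\Sigma+v)^{1/2}g|\le C|z|$. Put $Q=V(\Sigma+v)^{-1}$, which has norm at most $v^{-1/2}$. Expanding $Vg=Q(\Sigma+v)g$ gives
$$\Psi z=QU^*(I+vS^{-1})z+Q(\Sigma-\widehat\Sigma)g+vQ(M-I)U^*S^{-1}z .$$
Regard each term as an operator on $\mathcal Z$, and take $\lambda=v$.

The first has squared Hilbert–Schmidt norm at most $C\|QU^*\|_2^2$, whose mean is $C\operatorname{tr}\Gamma^2$. For the second, the bound is $C\|\Gamma^{1/2}\Xi\|_2^2$. In the third, inner cells satisfy $(M-1)^2\le C\epsilon^2M$. They give operator norm at most $C\epsilon$, and so contribute at most $C\epsilon^2n$. Boundary cells contribute at most $Cv^{-1}\sum_ib(X_i)$. All these quantities are $O_P(\beta n)$.

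*Lower bound.* Fix a large $\Theta$, and let $\ell=2^jh$ with $j$ as in Lemma 6(b). The inner cells contribute to $VV^*$ a kernel that dominates $c(\kappa-\kappa^\partial)/\nu$. Also $\kappa\succeq c\beta w\,\chi(\cdot/\ell)$.

Place $c\ell^{-d}$ balls of radius $c\ell$ in $\mathcal X$, at mutual distances exceeding $d\ell$. Testing on their indicators shows that $c\kappa/\nu$ has at least $c\ell^{-d}$ eigenvalues above $c\beta2^{jd}v$. Choose $2^{jd}\asymp\Theta/\beta$ so that this level exceeds $72\Theta v$. This is allowed for large $n$, since $1/\beta\le C\nu^{1/2}$. By (5), the boundary term has at most $Cn^{1-c}$ eigenvalues above $36\Theta v$. Hence there is a nonrandom subspace $\mathcal G_0$, supported on inner cells, with
$$\dim\mathcal G_0\ge c\beta n/\Theta,\qquad\|Vg\|_*^2\ge36\,\Theta v|g|^2\quad(g\in\mathcal G_0).$$

For $g\in\mathcal G_0$ put $g'=MU^*S^{-1}Ug$. Then $U(g-g')=0$, $Vg'=\Psi Ug$, and $|g'|^2\le2\langle g,M^{-1}g\rangle\le4|g|^2$. After imposing $\mathsf n(\Sigma-2\widehat\Sigma,\Theta v)$ linear conditions on $g$, we have
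$$\|V(g-g')\|_*^2\le\Theta v|g-g'|^2\le\|Vg\|_*^2/4 .$$
The trace of the form $|Ug|^2$ relative to $\|Vg\|_*^2$ on $\mathcal G_0$ has mean $\dim\mathcal G_0$. So further conditions, whose mean number is at most $\dim\mathcal G_0/\Theta$, ensure that $|Ug|^2\le\Theta\|Vg\|_*^2$.

By Lemma 10 and Markov's inequality, half the dimensions remain with probability at least $1-C\Theta^{-0.9}-o(1)$. On the remaining subspace,
$$\|\Psi Ug\|_*^2\ge\|Vg\|_*^2/4\ge|Ug|^2/(4\Theta),$$
and $U$ is injective. Hence $\|\Psi\|_2^2\ge c\beta n/\Theta^2$. Since $\Theta$ is arbitrary, the claim follows. ∎

### 6.4 Proofs Related to Section 5.4

We first record two identities that hold for any labels. Let $\bar H_t,\bar P_t$ be the averages over iteration $t$, so that $u_t=(I-\rho\bar P_t)u_{t-1}$. Let $(H,P)$ belong to a further independent partition, and put $a_t=\mathbb E|Pu_t|^2$. Since $\mathbb E\bar P_t^2=S/K+(1-1/K)S^2$, we have the energy identity
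$$\mathbb E|u_t|^2-\mathbb E|u_{t+1}|^2=\rho(2-\eta)a_t-\rho^2(1-1/K)\,\mathbb E|Su_t|^2\ \ge\ \rho a_t.\tag{9}$$
As $S$ is invertible, $\mathbb E|u_t|^2$ decays geometrically. Since $\sup|F_{t+1}-F_t|\le|u_t|$, the iterates converge uniformly to an interpolant, almost surely and in mean square. Bounds that are uniform over finite $T$ therefore extend to $T=\infty$.

Given the labels and the first $t$ iterations, the mean of $F_T$ is $F_t+\Psi_{T-t}u_t$. Orthogonality of the increments of this martingale gives
$$\mathbb E\|F_T\|_*^2=\mathbb E\|\Psi_Tu_0\|_*^2+\eta\rho\sum_{t<T}\Big(\mathbb E\|(H-\Psi_{T-t-1}P)u_t\|_*^2-\mathbb E\|\Psi(I-\rho S)^{T-t-1}Su_t\|_*^2\Big).\tag{10}$$

**Proof of Proposition 12.** Restrict to a set of designs, of probability arbitrarily close to one, on which the preceding $O_P$ and $o_P$ bounds hold as $O$ and $o$ bounds. Constants may depend on this set.

By scaling assume $\sigma^2\le1$. Then $\Lambda_0\preceq I$. Since $I-\rho\bar P_t$ is a symmetric contraction independent of $u_{t-1}$, we have $\Lambda_t\preceq I$ for all $t$.

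*Step 1: decay of the residual.* Proposition 8 gives $\operatorname{tr}(vS^{-1})^\gamma\le Cn$. Hölder's inequality in an eigenbasis of $S$ yields
$$\frac{\operatorname{tr}Z}n\le C\Big(\frac{\operatorname{tr}SZ}{nv}\Big)^{\gamma/(\gamma+1)}\qquad(0\preceq Z\preceq I).\tag{11}$$
With (9), the numbers $x_t=\operatorname{tr}\Lambda_t/n$ satisfy $x_{t+1}\le x_t-c\rho v\,x_t^{1+1/\gamma}$. So $x_t^{-1/\gamma}$ increases by at least $c\rho v$ at each step, and
$$\rho\sum_{t'\ge t}a_{t'}\le\operatorname{tr}\Lambda_t\le Cn(1+\rho vt)^{-\gamma}.\tag{12}$$

*Step 2: thin cells fit almost all the noise.* Let the operators $Z_t$ depend only on the design, with $\|Z_t\|_{\rm op}\le C$ and $\sup_t\|Z_t\|_2^2=o(n)$. We claim that
$$\rho\sum_t\mathbb E|P''u_t|^2=o(n),\qquad\rho\sum_t\mathbb E|Z_tPu_t|^2=o(n).\tag{13}$$
By (12), it suffices to sum over $t<t_0=\lceil L/(\rho v)\rceil$ for an arbitrary fixed $L\ge1$. Proposition 9 gives
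$$\mathbb E\|P\Pi-P''\|_2^2=\operatorname{tr}(\Pi S')+\operatorname{tr}((I-\Pi)S'')=o(nv).$$
Recall that $\Lambda_t\preceq I$ and $\rho t_0\le2L/v$. In the seminorm $(\rho\sum_{t<t_0}\mathbb E|\cdot|^2)^{1/2}$, both $P\Pi u_t$ and $\Pi Pu_t$ are therefore within $o(\sqrt n)$ of $P''u_t$. By (9), $Pu_t$ has seminorm at most $\sqrt n$.

Jensen's inequality and $\rho\le1$ give
$$\mathbb E|\Pi u_t|^2-\mathbb E|\Pi u_{t+1}|^2\ge2\rho\,\mathbb E\langle P\Pi u_t,Pu_t\rangle-\rho\,\mathbb E|\Pi Pu_t|^2 .$$
Summing, we find
$$\operatorname{rank}\Pi\ge\rho\sum_{t<t_0}\mathbb E|P''u_t|^2-o(n).$$
This proves the first claim. The second follows from it and from $\mathbb E|Z_tP'u_t|^2\le\operatorname{tr}(Z_t^*Z_tS')=o(nv)$.

The spectral projection $Z$ of $S$ on $[\nu^{-1/2},1]$ has rank $o(n)$, because $\operatorname{tr}S\le Cn/\nu$. Moreover, $|Su|^2\le\mathbb E|ZPu|^2+\nu^{-1/2}\langle u,Su\rangle$ for every fixed $u$. Hence
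$$\rho\sum_t\mathbb E|Su_t|^2=o(n).\tag{14}$$

*Step 3: later iterations do not correct the errors.* Let $\Phi_t$ be any functions of $S$ with $\|\Phi_t\|_{\rm op}\le1$. We claim that
$$\rho\sum_t\mathbb E\|\Psi\Phi_tPu_t\|_*^2=o(n).\tag{15}$$
Use the factorization in Proposition 11. The part from $W_1$ is covered by (13).

For the other part, put $\widetilde\Lambda_t=S^{-1/2}\mathbb E[P\Lambda_tP]S^{-1/2}$. Then $0\preceq\widetilde\Lambda_t\preceq I$ and $\operatorname{tr}(S\widetilde\Lambda_t)=a_t$. With $\alpha=\frac{2\gamma}{5(\gamma+1)}$, Hölder's inequality and (11) give
$$\mathbb E|D^{1/2}S^{-1/2}\Phi_tPu_t|^2\le\|D\|_{5/3}(\operatorname{tr}\widetilde\Lambda_t)^{2/5}\le C\beta^{3/5}nv\Big(\frac{a_t}{nv}\Big)^\alpha .$$
On the block of times with $2^i\le1+\rho vt<2^{i+1}$, Hölder's inequality and (12) give
$$\sum_t\rho v\Big(\frac{a_t}{nv}\Big)^\alpha\le C2^{i(1-\alpha)}2^{-i\gamma\alpha}=C2^{-i/10}.$$
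This is summable over $i$, and $\beta\to0$, which proves (15).

*Step 4: conclusion.* On inner cells, the contributions to $\|Hu\|_*^2$ and $|Pu|^2$ agree up to a factor $1+O(\epsilon)$. For any $\tau\ge1$, splitting the sum at $t=\tau/\rho$ shows that boundary cells contribute at most
$$2\tau\sum_ib(X_i)+Cn(v\tau)^{-\gamma}$$
to $\rho\sum_ta_t$. Taking for $\tau$ a small power of $n$ makes this $O(n^{1-c})$, which absorbs the logarithm in (7). Together with (9) and (14), we get
$$\rho\sum_{t<T}\mathbb E\|Hu_t\|_*^2=\rho\sum_{t<T}a_t+o(n)=\frac{\operatorname{tr}\Lambda_0-\operatorname{tr}\Lambda_T}{2-\eta}+o(n).$$
By (15), Jensen's inequality and the Cauchy–Schwarz inequality, all terms of the sum in (10) that involve $\Psi$ contribute $\eta\cdot o(n)$. This proves the first assertion.

For uniform $\mu$, combine (9), (13), (14) and Proposition 9. They give
$$\operatorname{tr}\Lambda_{t+1}=(1-\rho(2-\eta)\bar v)\operatorname{tr}\Lambda_t+e_t,\qquad\sum_{t<t_0}|e_t|=o(n).$$
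Since $\bar v\to0$, the second assertion holds for $T\le t_0$. For larger $T$, both $\operatorname{tr}\Lambda_T$ and its claimed approximation are at most $CnL^{-\gamma}$. Let $L\to\infty$. ∎

**Proof of Proposition 13.** By (7), $B^*B\preceq C\log n\,S$. Proposition 8 then gives $\|\Psi\|_{\rm op}^2\le n^{1/d+o(1)}$. It follows from (7), (9) and (10) that, for every fixed vector $z$ and every $T$,
$$\mathbb E\|F_T[z]\|_*^2\le n^{1/d+o(1)}|z|^2.\tag{16}$$

Put $z_t=(I-\bar P_t)\mathbf f$. Since $f$ is Lipschitz and empty cells are boundary cells, (5) gives
$$\mathbb E|z_t|^2\le Cn^{1-1.08/d},\qquad\mathbb E\|\bar H_t\mathbf f-f\|_*^2\le Cn^{1-c}.$$
We have $(I-\rho\bar P_t)\mathbf f=(1-\rho)\mathbf f+\rho z_t$. By linearity,
$$F_T[\mathbf f]=\sum_{t=1}^T\rho(1-\rho)^{t-1}\big(\bar H_t\mathbf f+F_{t,T}[z_t]\big),$$
where $F_{t,T}$ is the output of iterations $t+1,\dots,T$. These iterations are independent of $z_t$. The weights sum to $1-(1-\rho)^T$, so (16) and the triangle inequality give the bound on the fitted function.

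In the same way, $u_T-(1-\rho)^T\mathbf f$ is a sum, with the same weights, of contractions applied to the $z_t$. This gives the bound on the residual. ∎

### 6.5 Proofs Related to Section 3

**Proof of Theorems 1, 2 and 3.** Given the design, $\varepsilon$ is centered and independent of the partitions. So $\mathcal E_T$ and $\widehat{\mathcal R}_T$ each split into a signal part and a noise part.

By Proposition 13, the signal parts are $\mathcal B_T+O_P(n^{-c})$ and $\mathcal B_T+o_P(1)$, respectively. Hence
$$\operatorname{tr}\Lambda_T/n=\widehat{\mathcal R}_T-\mathcal B_T+o_P(1),\qquad\operatorname{tr}\Lambda_0/n=\mathcal R^*+o_P(1).$$
Also $\operatorname{tr}(\Psi_T\Lambda_0\Psi_T^*)\le C\|\Psi\|_2^2=O_P(\beta n)$. Proposition 12 now gives Theorems 1 and 2.

For $T=\infty$ we have $\mathcal B_\infty=0$ and $\Lambda_\infty=0$. Put $\mathcal V_n=\operatorname{tr}(\Psi\Lambda_0\Psi^*)/n$, which is of order $\|\Psi\|_2^2/n$. Theorem 3 follows from Proposition 11 and $n^{-c}=o(\beta)$. ∎

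**Proof of Theorem 4.** Constants may now depend on $\delta$. Lemma 7, (6) and (8) remain valid.

The mean of $F_\infty(x)$ over the partitions is $\sum_j\psi_j(x)Y_j$, where $\psi(x)=S^{-1}(G(x,X_j))_j$. So $\mathcal E_\infty\ge c\int|\psi|^2d\mu$ for all $\rho$ and $K$. For a kernel $k$ and a fixed $x$, put
$$\mathcal Q_k(y)=k(x,x)-2\sum_jy_jk(x,X_j)+y^\top[k]y .$$
The vector $\psi(x)$ minimizes $\mathcal Q_G$.

Let $x$ range over a fixed closed ball in the interior of $\mathcal X$. Consider a cell containing a point within distance $h$ of $x$. A copy of the cell, shrunk by a fixed factor about that point, lies in $\mathcal X$. Such cells therefore have $N(A)\asymp\nu$, while all cells have $N(A)\le C\nu$. Put $\tilde w(t)=\mathbb E\min(1,t/\ell)$. Whenever $|x-X_i|\le h$, we obtain
$$\mathcal Q_\kappa(\psi(x))\le C\nu\,\mathcal Q_G(\psi(x))\le C\nu\,\mathcal Q_G(e_i)\le C\tilde w(|x-X_i|),\tag{17}$$
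where $e_i$ is the $i$th unit vector.

Let $\kappa^+$ be the part of $\kappa$ with frequencies above $1/h$. By Lemma 7, $\kappa^+(0)\asymp\tilde w(h)$ and $n\int(\kappa^+)^2\le C\tilde w(h)^2$. With $Z(x)^2=\sum_j\kappa^+(x-X_j)^2$, we have
$$\mathcal Q_\kappa(\psi(x))\ge\mathcal Q_{\kappa^+}(\psi(x))\ge c\tilde w(h)-2|\psi(x)|Z(x).\tag{18}$$

Since $p\le(1-\delta)dk_0$, (8) gives $r_k\le1-\delta$ for $k_0\le k\le p$. Hence $w_j\le d(1-\delta)^jw$. Separating the widths above and below $2^{-j}h$ yields
$$\tilde w(4^{-j}h)\le\big(2^{-j}+d(1-\delta)^j\big)\tilde w(h).$$
Fix $j$ large enough. Then (17) and (18) imply that $|\psi(x)|Z(x)\ge c\tilde w(h)$ whenever a sample point lies within $4^{-j}h$ of $x$.

With probability at least $c$ there is exactly one such point. Conditionally on that event, $Z(x)^2$ has mean at most $C\tilde w(h)^2$. So $|\psi(x)|\ge c$ with probability at least $c$. Integrating over the ball gives
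$$\mathbb E_X\int\min(1,|\psi|^2)\,d\mu\ge c .$$
The integral is at most one, so it exceeds $c/2$ with probability at least $c/2$. ∎

## References

- L. Arnould, C. Boyer and E. Scornet. Is interpolation benign for random forest regression? *AISTATS*, 2023.
- P. Bartlett, P. Long, G. Lugosi and A. Tsigler. Benign overfitting in linear regression. *PNAS*, 117, 2020.
- G. Biau. Analysis of a random forests model. *JMLR*, 13, 2012.
- S. Boucheron, O. Bousquet and G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, 9, 2005.
- S. Buchholz. Kernel interpolation in Sobolev spaces is not consistent in low dimensions. *COLT*, 2022.
- P. Bühlmann and B. Yu. Boosting with the $L_2$ loss: regression and classification. *JASA*, 98, 2003.
- Y. Cai, H. Hang, H. Yang and Z. Lin. Boosted histogram transform for regression. *ICML*, 2020.
- A. Caponnetto and E. De Vito. Optimal rates for the regularized least-squares algorithm. *Foundations of Computational Mathematics*, 7, 2007.
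- T. Cover. Estimation by the nearest neighbor rule. *IEEE Transactions on Information Theory*, 14, 1968.
- T. Cover and P. Hart. Nearest neighbor pattern classification. *IEEE Transactions on Information Theory*, 13, 1967.
- C. Dombry and J.-J. Duchamps. Infinitesimal gradient boosting. arXiv:2104.13208, 2021.
- J. Friedman. Greedy function approximation: a gradient boosting machine. *Annals of Statistics*, 29, 2001.
- M. Haas, D. Holzmüller, U. von Luxburg and I. Steinwart. Mind the spikes: benign overfitting of kernels and neural networks in fixed dimension. *NeurIPS*, 2023.
- H. Hang, T. Huang, Y. Cai, H. Yang and Z. Lin. Gradient boosted binary histogram ensemble for large-scale regression. arXiv:2106.01986, 2021.
- J. Klusowski. Sharp analysis of a simple model for random forests. *AISTATS*, 2021.
- A. Rakhlin and X. Zhai. Consistency of interpolation with Laplace kernels is a high-dimensional phenomenon. *COLT*, 2019.
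- A. Sayed. *Fundamentals of Adaptive Filtering*. Wiley, 2003.
- Y. Su, J. Li and Y. Liu. When does $\ell_2$-boosting overfit benignly? High-dimensional risk asymptotics and the $\ell_1$ implicit bias. arXiv:2605.06314, 2026.
- M. Tiomoko. Small steps or many trees? An exact theory of boosting in high dimensions. arXiv:2612.10720, 2026.
- A. Wyner, M. Olson, J. Bleich and D. Mease. Explaining the success of AdaBoost and random forests as interpolating classifiers. *JMLR*, 18, 2017.
- T. Zhang and B. Yu. Boosting with early stopping: convergence and consistency. *Annals of Statistics*, 33, 2005.
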